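# Optimizer Switching Beyond the Onset: Which Minima Late-Phase SAM Selects

Claude

*Autonomous unpublished manuscript*

## Abstract

A final phase of sharpness-aware minimization (SAM) can move a model trained by stochastic gradient descent (SGD) to a flatter minimum. Existing theory describes the first steps after the switch, a slow drift at small step sizes, and the linear stability of simplified updates. It does not identify the minima that normalized mini-batch SAM selects at a fixed step size.

We answer this question for interpolating least-squares models. Each minimum has an index $\kappa$, the highest order of moment that linearized SGD does not amplify exponentially. Each schedule of SAM radii $\rho_t\to0$ has an exponent

$$\alpha=\inf\Big\{p>0:\ \sum_t\rho_t^p<\infty\Big\}.$$

For every smooth model, step size, batch size and initialization, SAM almost surely does not converge to a minimum with $\kappa<\alpha$. The threshold is sharp: for square-summable radii, every nondegenerate stable minimum with $\kappa>\alpha$ remains attracting. The criterion does not depend on the switching time. For example, switching to $\rho_t\propto1/(\sqrt t\log t)$, however late, leaves only mean-square stable minima as possible limits.

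We also prove global selection theorems, which cover scale-invariant networks. At a constant radius $\rho$, SAM leaves a stable nondegenerate minimum of index $\kappa<2$ after about $\rho^{-\kappa}$ steps, polynomially sooner than the usual drift time $\rho^{-2}$.

## 1 Introduction

SAM (Foret et al., 2021) need not be used throughout training. Zhou et al. (2025) observe that a few final epochs can suffice. After the switch the loss spikes, the iterate leaves the minimum found by SGD, and it settles at a flatter one. They conjecture that the optimizer used last is the one that matters.

Anonymous (2027) study the start of this process for full-batch updates. They compare the two optimizers at the same state and show that normalization produces a *finite kick*: a displacement of order $\eta\rho$, however small the residual is. They leave open how this onset leads to flatness selection, and how stochastic gradients change it. We ask: *where can training end once the kicks are switched on?*

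With mini-batches, the mechanism has three parts. A SAM step restores a residual of size $\rho$. An unfavorable run of batches then amplifies it to order one, with probability about $\rho^{\kappa}$. Finally, these chances add up over time, so that a minimum survives essentially when $\sum_t\rho_t^\kappa$ is finite. SGD alone gets no such repeated chances, because its residual decays exponentially.

The main difficulty is that SAM's kick is not independent noise. It is a discontinuous function of the current state and could in principle cancel the amplification. The curvature also changes as the iterate moves, and the set of minima may be singular. We handle these issues together by comparing two runs that differ by one repeated batch.

**Contributions.** First, we find the exact exponent of the lifetime of an SGD solution after the switch (Theorem 1). Second, we prove the selection law $\kappa\ge\alpha$ for arbitrary vanishing schedules, together with its converse and the exact decay exponent of the loss (Theorem 2). This is the main result. Third, we give conditions under which the selected minima are actually found, for vanishing and for constant radii (Theorems 3 and 4). In an explicit model, the switch lowers sharpness by a factor exponential in the number of samples.

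## 2 Related Work

**SAM dynamics and switching.** Bartlett et al. (2023) describe SAM's two-cycle on quadratics. Wen et al. (2023) prove that SAM with a small step size follows a sharpness-reducing flow over $\eta^{-1}\rho^{-2}$ steps. Shin et al. (2023) and Zhou et al. (2025) bound sharpness for a linearized, unnormalized update; see also Deng & Pang (2026). Such bounds take a stability condition as their hypothesis. We study the nonlinear normalized iteration and prove which stability condition its limits satisfy.

**Stability of SGD.** Wu et al. (2018), Ma & Ying (2021) and Wu & Su (2023) derive flatness from moment stability. Chemnitz & Engel (2024), the closest earlier work, show that the possible limits of SGD are determined by a weaker condition, the sign of a Lyapunov exponent. SGD solutions therefore need not be mean-square stable. Our results show that SAM enforces moment conditions along almost every trajectory. Our exclusion theorem also needs no manifold of minima, no irreducibility and no random initialization.

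**Heavy tails and techniques.** The index $\kappa$ is the tail exponent of Kesten (1973). It appears in stationary laws of SGD (Gürbüzbalaban et al., 2021; Hodgkinson & Mahoney, 2021). Gess & Heydecker (2026) obtain power laws for SGD spike probabilities in a shallow network. Bursts triggered by small perturbations of an invariant manifold are known in physics as bubbling (Venkataramani et al., 1996). Our summability test resembles the cooling criterion of Hajek (1988). The homogeneous Lyapunov functions below follow Baxendale & Stroock (1988), Protasov (2008) and Guivarc'h & Le Page (2016). The idea of proving escape by comparing two runs is taken from Jin et al. (2017).

## 3 Setup

Let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ be smooth residuals. A batch $B$ consists of $b$ independent uniform indices. Put

$$L_B=\frac1{2b}\sum_{i\in B}f_i^2,\qquad L=\mathbb E L_B .$$

A *minimum* always means a zero of $L$. Fix $\eta>0$ and deterministic radii $\rho_t\ge0$. With independent batches $B_t$, the iteration is

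$$w_{t+1}=w_t-\eta\nabla L_{B_t}(w_t+\rho_te_t),\qquad e_t=\frac{\nabla L_{B_t}(w_t)}{\|\nabla L_{B_t}(w_t)\|}.\tag{1}$$

If the batch gradient vanishes, we let $e_t$ be the normalized gradient of the first residual in the batch, or zero if that gradient vanishes too. Steps with $\rho_t=0$ are SGD steps. Thus (1) covers every predetermined pattern of switching.

**The stability index.** At a minimum $x$, let $a_i=\nabla f_i(x)$ and $N=\operatorname{span}\{a_i\}$. Define

$$H_B=\frac1b\sum_{i\in B}a_ia_i^\top,\qquad H=\mathbb EH_B=\nabla^2L(x),\qquad A_B=I-\eta H_B,$$

and

$$\Lambda_x(p)=\lim_{t\to\infty}\Big(\mathbb E\big\|A_{B_t}\cdots A_{B_1}|_N\big\|^p\Big)^{1/t},\qquad \kappa(x)=\sup\{p>0:\Lambda_x(p)\le1\},$$

with $\sup\emptyset=0$. We call $x$ *mean-square stable* if $\kappa(x)\ge2$. Three further properties are assumed only where stated.

- The minimum is *stable* if $\Lambda_x(p)<1$ for some $p>0$. This is equivalent to a negative top Lyapunov exponent on $N$.
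- It is *nondegenerate* if the nearby minima form a smooth manifold with normal space $N$ at $x$. Linear independence of the $a_i$ suffices.
- It is *connected* if the nonzero $a_i$ cannot be split into two nonempty, mutually orthogonal groups.

We write $\mathbb B(x,r)$ for the open ball. Constants $c,C>0$ may depend on the model, $\eta$, $b$, and the minimum and exponents under discussion.

## 4 Switching Gives Stable Minima a Finite Lifetime

We begin by running the two optimizers from the same state.

**Theorem 1 (Lifetime after the switch).** *Let $x$ be nondegenerate and stable, with index $\kappa$. Fix a small $\varepsilon>0$ and then a sufficiently small $r>0$. Let the radii take values in $\{0,\rho\}$, with infinitely many equal to $\rho$. Let $J$ count the SAM steps taken before the run first leaves $\mathbb B(x,r)$. As $w_0\to x$ and $\rho\to0$, each of the following holds with probability tending to one.*

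1. *SGD started at $w_0$ stays in $\mathbb B(x,r)$ and converges to a minimum.*
2. *If $\kappa<2$, then $\rho^{-\kappa+\varepsilon}\le J\le\rho^{-\kappa-\varepsilon}$.*
3. *If $\kappa\ge2$, then $J\ge\rho^{-2+\varepsilon}$.*

*If $\kappa<2$ and $x$ is connected, then with probability at least $1-\varepsilon-o(1)$ the loss reaches a positive level independent of $\rho$ before the exit.*

So $0<\kappa<2$ is exactly the range in which SAM removes a stable nondegenerate minimum polynomially faster than the drift time $\rho^{-2}$. The exponent is unaffected by how SAM steps are interleaved with SGD steps.

**Relation to the edge of stability.** If $v$ is a unit top eigenvector of $H\neq0$, then

$$\Lambda_x(2)\ge(\eta\lambda_{\max}(H)-1)^2+\eta^2\operatorname{Var}(v^\top H_Bv).\tag{2}$$

Any fixed amount of batch variation in the top curvature therefore forces $\kappa<2$ once $\eta\lambda_{\max}$ is close to $2$. Appendix B proves Theorem 1.

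## 5 The Radius Schedule Sets the Order of Stability

Now let the radii vanish, so that the run can converge. Recall that $\alpha=\inf\{p>0:\sum_t\rho_t^p<\infty\}$, with $\inf\emptyset=\infty$.

**Theorem 2 (Selection law).** *Let $\rho_t\to0$ and let $w_0$ be arbitrary.*

**(a)** *Almost surely, $w_t$ does not converge to a minimum with $\kappa<\alpha$.*

**(b)** *Suppose $\sum_t\rho_t^2<\infty$. Let $x$ be nondegenerate and stable, with $\kappa(x)>\alpha$. For every $\varepsilon>0$ there are $\delta>0$ and $t_0$ with the following property. If $\|w_t-x\|\le\delta$ at a time $t\ge t_0$, then with conditional probability at least $1-\varepsilon$ the run converges to a minimum within $\varepsilon$ of $x$.*

**(c)** *Suppose $\rho_t=\rho\,t^{-1/\alpha}$ for large $t$, where $\rho>0$ and $0<\alpha<\infty$. Almost surely, if the run converges to a nondegenerate stable minimum of finite index $\kappa$, then*

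$$\limsup_{t\to\infty}\frac{\log L(w_t)}{\log t}=\frac2\kappa-\frac2\alpha .$$

Part (a) allows singular minima, and its schedule may be sparse and non-monotone. The exponent $\alpha$ is unchanged by delaying the switch or by multiplying all radii by a small constant. In this sense the conjecture of Zhou et al. (2025) holds here: the selection threshold depends only on the tail of the schedule.

**Consequences for flatness.** Combining (a) with standard consequences of moment stability gives the following almost sure guarantees for any limiting minimum.

| Exponent | Example schedule | Guarantee |
|---|---|---|
| $\alpha\ge1$ | $\rho_t\propto 1/t$ | $\lambda_{\max}(H)\le2/\eta$ |
| $\alpha\ge2$ | $\rho_t\propto1/(\sqrt t\log t)$ | $\operatorname{tr}H\le2b/\eta$ |
| $\alpha=\infty$ | $\rho_t\propto1/\log t$ | $\lVert\nabla f_i\rVert^2\le2/\eta$ for all $i$ |

SGD satisfies none of these guarantees in general, as Section 7 shows. Appendix C proves Theorem 2, the table and (2).

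## 6 From Local Escape to Global Selection

Leaving one minimum does not by itself guarantee finding a better one. We give two sufficient conditions.

Say that a point *has access to order $\alpha$* if some sequence of batches makes plain SGD, started there, converge to a nondegenerate stable minimum with $\kappa>\alpha$. One sequence is enough, however unlikely it is.

**Theorem 3 (Global selection).** *Let $\sum_t\rho_t^2<\infty$. Let $K$ be a compact set whose minima are nondegenerate. Assume one of the following.*

**(R)** *The minima in $K$ are connected, and every other point of $K$ has access to order $\alpha$.*

**(D)** *At each non-minimum of $K$, some batch gradient is nonzero. Moreover, there is a bounded function $\Phi$ on $K$ such that every step from $K$ to $K$ satisfies*

$$\Phi(w_{t+1})-\Phi(w_t)\ge c\|w_{t+1}-w_t\|^2-C\rho_t^2 .$$

*Then, almost surely on the event that the run stays in $K$, we have $L(w_t)\to0$ and every limit point has $\kappa\ge\alpha$. Under (D) the run converges. Under (R) it converges unless every limit point has $\Lambda(2)=1$.*

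**Scale-invariant networks.** Suppose the residuals are smooth away from the origin and $f_i(sw)=f_i(w)$ for $s>0$. Gradients are then orthogonal to the point at which they are evaluated (Arora et al., 2019). Writing $G_t$ for the gradient used in (1), we get

$$\|w_{t+1}\|^2-\|w_t\|^2=2\eta\rho_t\langle e_t,G_t\rangle+\eta^2\|G_t\|^2\ge\tfrac12\|w_{t+1}-w_t\|^2-2\rho_t^2 .$$

If $4\sum_t\rho_t^2<\|w_0\|^2$, the iterates and perturbed points stay away from the origin, and $\|w_t\|$ has a limit in $(0,\infty]$. Also, $\nabla^2L(w)=O(\|w\|^{-2})$. Applying (D) on annuli with $\Phi=\|w\|^2$ gives the following.

**Corollary.** *In this setting, suppose every common critical point of the sample losses is a nondegenerate minimum. Almost surely, either $\|w_t\|\to\infty$ and $\nabla^2L(w_t)\to0$, or $w_t$ converges to a minimum with $\kappa\ge\alpha$. In particular, if $\alpha=2$, then $\lim_t\operatorname{tr}\nabla^2L(w_t)\le2b/\eta$ almost surely.*

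**Constant radius.** When the radius is fixed, the length of the SAM phase plays the role of the schedule.

**Theorem 4 (Selection in polynomial time).** *Let $\rho_t\equiv\rho$ and fix any $\alpha\in(0,2)$. Let $K$ be a compact set whose minima are nondegenerate and connected, with $\kappa<\alpha$. Suppose every non-minimum in a neighborhood of $K$ has access to order $\alpha$. Then there are $c,C>0$ such that, for all small $\rho$, all $w_0$ and all $T\ge\rho^{-\alpha}$,*

$$\frac1T\sum_{t<T}\mathbb P(w_t\in K)\le C\rho^{c}.$$

The selected minima may lie in a different valley from the starting point. Appendix D proves Theorems 3 and 4.

## 7 A Worked Example

Take $\eta=b=1$, $w=(u,v)\in\mathbb R^2$ and $n\ge3$. Let the sample losses be

$$\tfrac12f_i^2=s_ie^u\ell(v),\qquad \ell(v)=\sqrt{1+v^2}-1,\qquad s_1=\dots=s_{n-1}=\tfrac12,\quad s_n=2^{n-1}.$$

The residuals are smooth when given the sign of $v$. The minima form the line $v=0$, and all are nondegenerate and connected. Here $\Lambda_{(u,0)}(p)=\mathbb E|1-s_Be^u|^p$.

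**Before the switch.** At the origin, $\mathbb E\log|1-s_B|=\frac1n\log(1-2^{1-n})<0$. The origin is therefore stable, although its sharpness exceeds $2^{n-1}/n$. SGD started nearby converges nearby with high probability.

**After the switch.** Appendix E shows that every run with square-summable radii is bounded, and that both (R) and (D) hold. Switch at any time to $\rho_t=\rho/t$, with any $\rho>0$. From every starting point, the run then converges almost surely to a minimum of sharpness at most $2$.

For $n=3$, the index at the origin solves $2\cdot2^{-\kappa}+3^\kappa=3$, so $0.25<\kappa<0.26$. At a small constant radius, SAM leaves a small neighborhood of the origin within $\rho^{-0.26}$ steps with high probability.

## 8 Discussion and Limitations

The results concern interpolating models with scalar residuals, batches sampled with replacement, and no momentum. The escape proof starts an excursion using batches that repeat one sample. This affects only the constants, but it makes them poor for large batches.

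We do not decide the boundary case $\kappa=\alpha$, and we do not identify the distribution of the limit among admissible minima. The converse in Theorem 2(b) needs square-summable radii, since otherwise drift along the minima can prevent convergence. In scale-invariant networks, sharpness can fall through growth of the norm alone. We make no claim about generalization and report no experiments.

## 9 Conclusion

With stochastic gradients, SAM's finite kick tests the current minimum repeatedly. Each test fails with probability about $\rho_t^\kappa$, so the summability of the radii decides which minima survive. This explains, within the model studied here, how a late SAM phase can act quickly and why its selection threshold does not depend on when it begins.

## A Moment Functions and Local Coordinates

The limit defining $\Lambda_x$ exists by submultiplicativity. Hölder's inequality shows that $\Lambda_x(p)^{1/p}$ is nondecreasing and that $\Lambda_x$ is convex, hence continuous on $(0,\infty)$. Therefore $\Lambda_x(p)>1$ exactly when $p>\kappa(x)$. If $x$ is stable, then $\Lambda_x(p)<1$ for all $0<p<\kappa(x)$.

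A *block* is a minimal nonzero subspace invariant under all $A_B$. Since these matrices are symmetric, $N$ and $N^\perp$ are orthogonal sums of blocks. Considering the batch $(i,\dots,i)$ shows that each block either contains $a_i$ or is orthogonal to it. In particular, if $x$ is connected and $N\ne0$, then $N$ is a single block.

Let $\Lambda_V(p)$ be the moment growth rate on a block $V$. Then $\Lambda_x(p)$ is the largest rate among the blocks of $N$. Blocks of $N^\perp$ have rate $1$.

**Lemma 1 (Homogeneous eigenfunctions).** *For each block $V$ and $p>0$, there is a continuous function $h_V$ on $V$, positive away from zero, such that*

$$h_V(su)=|s|^ph_V(u),\qquad \mathbb Eh_V(A_Bu)=\Lambda_V(p)h_V(u).$$

*Proof.* If $\dim V=1$, take $\|u\|^p$. Otherwise put $q=\max(p,1)$. Consider the nonnegative functions $h$ with the stated homogeneity for which $h^{1/q}$ is subadditive. By Minkowski's inequality they form a convex cone, which is preserved by $Ph(u)=\mathbb Eh(A_Bu)$.

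Subadditivity shows that $h$ is bounded on the unit sphere $S$, and that

$$|h(u)^{1/q}-h(u')^{1/q}|\le(\sup\nolimits_S h)^{1/q}\|u-u'\|^{p/q}.$$

Hence $\sup_Sh\le C\int_Sh$, and the slice $\int_Sh=1$ is compact by Arzelà–Ascoli.

For $h$ in this slice, the zero set is a proper subspace. If $Ph=\theta h$ with $\theta\ge0$, that subspace is invariant and hence trivial. Thus $Ph=0$ would force every $A_B$ to vanish on $V$. This is impossible, because $I-\eta a_ia_i^\top$ fixes a nonzero vector of $V$.

Schauder's theorem now gives a fixed point of $h\mapsto Ph/\int_SPh$. It satisfies $Ph=\theta h$ and $h(u)\asymp\|u\|^p$. Iterating and summing over an orthonormal basis shows that $\theta=\Lambda_V(p)$. □

Extend $h_V$ to $\mathbb R^d$ by orthogonal projection.

**Lemma 2 (Robust drift).** *Decompose $U=N$ or $U=N\oplus N^\perp$ into blocks. Let $\theta>0$ differ from every $\Lambda_V(p)$, and put*

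$$g=\sum_V\operatorname{sgn}(\Lambda_V(p)-\theta)\,h_V .$$

*There is $\varepsilon_0>0$ such that, whenever $u,u_B'\in U$ satisfy $\|u'_B-A_Bu\|\le\varepsilon_0\|u\|+\zeta$ for all $B$,*

$$\mathbb Eg(u_B')\ge\theta g(u)+c\|u\|^p-C\zeta^p .$$

*Proof.* By Lemma 1,

$$\mathbb Eg(A_Bu)-\theta g(u)=\sum_V|\Lambda_V(p)-\theta|\,h_V(u)\ge 2c\|u\|^p .$$

Continuity and homogeneity give $|g(z+e)-g(z)|\le\varepsilon\|z\|^p+C_\varepsilon\|e\|^p$ for every $\varepsilon>0$. Apply this with $z=A_Bu$, choosing first $\varepsilon$ and then $\varepsilon_0$ small. □

Near a nondegenerate minimum $x$, let $\pi(w)$ be the nearest minimum to $w$. Write $w=\pi(w)+Q(\pi(w))y$. Here $y\in N$, and $Q$ is a smooth family of isometries from $N$ onto the normal spaces, equal to the identity at $x$. In these coordinates $L(w)\asymp\|y\|^2$ and $\|\nabla L(w)\|\asymp\|y\|$.

**Lemma 3 (One step).** *For small $r$, a step of radius $\rho\le r$ from $w\in\mathbb B(x,r)$ satisfies*

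$$\|y^+-A_By\|\le C(r\|y\|+\rho),\qquad \|\pi(w^+)-\pi(w)\|\le C(\|y\|^2+\rho^2).$$

*Proof.* With $x'=\pi(w)$, Taylor's theorem gives

$$\nabla L_B(w+\rho e)=\nabla^2L_B(x')\big(Q(x')y+\rho e\big)+O(\|y\|^2+\rho^2).$$

The range of $\nabla^2L_B(x')$ is normal at $x'$, and $\|x'-x\|\le2r$. So $w^+$ is within $O(\|y\|^2+\rho^2)$ of a point with coordinates $\big(x',\,A_By+O(r\|y\|+\rho)\big)$. The coordinates are Lipschitz functions of $w$, which proves both bounds. □

Let $\mathcal F_t$ be generated by the batches before time $t$. We use Lévy's zero–one law, $\mathbb P(F\mid\mathcal F_t)\to1_F$ almost surely. We also use the conditional Borel–Cantelli lemma: for adapted, nonnegative, uniformly bounded $Z_t$, the sums $\sum Z_{t+1}$ and $\sum\mathbb E[Z_{t+1}\mid\mathcal F_t]$ are almost surely finite together.

## B Confinement, Escape and Lifetime

### B.1 Confinement

**Lemma 4.** *Let $x$ be nondegenerate, and assume one of the following:*

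*(i) $0<p\le2$ and $\Lambda_x(p)<1$;*

*(ii) $p=2$, $\Lambda_x(2)>1$ and $x$ is connected.*

*For every $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose $\|w_0-x\|\le\delta$ and $\sum_{t<T}\rho_t^p\le\delta$, where $T\le\infty$. Put $\tau=T$ in case (i), and $\tau=T\wedge\inf\{t:L(w_t)\ge\delta\}$ in case (ii). With probability at least $1-\varepsilon$, we have $\|w_t-x\|\le\varepsilon$ for all $t\le\tau$, and the run converges to a minimum if $\tau=\infty$.*

*Proof.* Use Lemma 2 on $N$ with $\theta=1$. Fix $r$ small enough that Lemma 3 supplies its hypothesis, with $\zeta=C\rho_t$. Let $\sigma$ be the smaller of $\tau$ and the exit time from $\mathbb B(x,r)$. For every $s$, summing the drift gives

$$c\,\mathbb E\sum_{t<\sigma\wedge s}\|y_t\|^p\le\mathbb Eg(y_{\sigma\wedge s})-g(y_0)+C\delta .$$

We have $|g(y_0)|\le C\delta^p$. In case (i), $g\le0$. In case (ii), Lemma 3 and the definition of $\tau$ give $g(y_{\sigma\wedge s})\le C\delta$. In both cases,

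$$\Sigma:=\sum_{t<\sigma}(\|y_t\|^p+\rho_t^p)\quad\text{satisfies}\quad\mathbb E\Sigma\le C(\delta+\delta^p).$$

Since $p\le2$, Lemma 3 gives $\|w_t-x\|\le C(\delta+\Sigma+\Sigma^{1/p})$ for $t\le\sigma$. For small $\delta$, Markov's inequality makes this less than $\min(r,\varepsilon)$ with probability at least $1-\varepsilon$. On that event $\sigma=\tau$. If $\tau=\infty$, then $y_t\to0$ and the increments of $\pi(w_t)$ are summable. □

### B.2 A kick that later kicks cannot cancel

From here until the end of Section B.3, $x$ is an arbitrary minimum.

**Lemma 5.** *Suppose $\eta\|a_i\|^2>2$. There is $\mu>1$ such that the following holds for small $r$. A step from $w\in\mathbb B(x,r)$ with batch $(i,\dots,i)$, radius $\rho\le r$ and perturbed point $\tilde w$ satisfies*

$$|f_i(\tilde w)|\ge|f_i(w)|,\qquad |f_i(w^+)|\ge\mu|f_i(w)|+\rho\|a_i\| .$$

*Proof.* We have $e=s\nabla f_i(w)/\|\nabla f_i(w)\|$, where $s=\pm1$ and $sf_i(w)=|f_i(w)|$. All points involved lie within $O(r)$ of $x$, where $\nabla f_i=a_i+O(r)$. The mean value theorem gives

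$$sf_i(\tilde w)\ge|f_i(w)|+\tfrac12\rho\|a_i\|,\qquad f_i(w^+)=f_i(w)-\big(\eta\|a_i\|^2+O(r)\big)f_i(\tilde w).$$

Choose $1<\mu<\eta\|a_i\|^2-1$ and multiply the second identity by $-s$. □

### B.3 The escape estimate

**Proposition 6.** *Suppose $\Lambda_x(p)>1$. There are $\nu>1$ and $r,c,C>0$ with the following property. Let $0<R\le r$ and*

$$D_R=\{w\in\mathbb B(x,r):L(w)<R^2\}.$$

*Suppose $\rho_t=\rho>0$ and $\rho_{t+s}\le\min(\nu^s\rho,R)$ for all $s\ge0$. Then, conditionally on $\mathcal F_t$, with probability at least $c(\rho/R)^p$ the run is outside $D_R$ at some time in $[t,\,t+C\log(2R/\rho)]$.*

*Proof.* Shift time so that $t=0$. Choose $\theta\in(1,\Lambda_x(p))$ different from every block rate, and take $g$ from Lemma 2 on $\mathbb R^d$.

Some block $V\subset N$ has $\Lambda_V(p)>\theta$. It contains an $a_i$ with $\eta\|a_i\|^2>2$, since otherwise every $A_B|_V$ would have norm at most one. Thus $g(a_i)>0$. Take $\mu$ from Lemma 5, and choose $1<\nu<\min(\mu,\theta^{1/p})$.

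*Step 1: an upper bound on $g$.* Let $z,z'$ lie within $O(r)$ of $x$, and put $u=z'-z$. Every positive term of $g$ comes from a block of $N$. So if $g(u)>0$, then $\|u\|\le C\|Df(x)u\|$, where $f=(f_1,\dots,f_n)$. Also,

$$f(z')-f(z)=Df(x)u+O(r\|u\|).$$

For small $r$, it follows that $g(u)>0$ implies $\|u\|\le C\|f(z')-f(z)\|$.

A step from $D_R$ has length $O(R)$ and ends at loss $O(R^2)$. Hence

$$g(z'-z)\le C_1R^p\tag{3}$$

whenever each of $z,z'$ is in $D_R$ or one step away from it.

*Step 2: two starting points.* Let $m\ge1$ be a constant chosen below. Apply the batch $(i,\dots,i)$ for $m+1$ steps, obtaining $w_0,\dots,w_{m+1}$. This sequence of batches has probability $n^{-b(m+1)}$. If one of these points is outside $D_R$, we are done.

Otherwise Lemma 5 gives $|f_i(\tilde w_m)|\ge\mu^{m-1}\rho\|a_i\|$. The difference

$$u_0=w_{m+1}-w_m=-\eta f_i(\tilde w_m)\big(a_i+O(r)\big)$$

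therefore satisfies $g(u_0)\ge c(\mu^m\rho)^p$, with $c$ independent of $m$.

*Step 3: coupling.* Continue one run from $w_m$ at time $m$, and another from $w_{m+1}$ at time $m+1$. Give both the same sequence of fresh independent batches. Let $u_s$ be their difference after $s$ further steps. Let $\sigma$ be the first $s$ at which either is outside $D_R$.

On $\mathbb B(x,r)$, the SGD map has Jacobian $A_B+O(r)$. A SAM step differs from the SGD step by at most a constant times its radius. So for $s<\sigma$,

$$\|u_{s+1}-A_Bu_s\|\le Cr\|u_s\|+C\nu^{m+s}\rho .$$

For small $r$, Lemma 2 shows that the conditional mean of $g(u_{s+1})$ is at least $\theta g(u_s)-C(\nu^{m+s}\rho)^p$. Divide by $\theta^{s+1}$ and sum, using $\nu^p<\theta$. For every integer $S\ge0$,

$$\mathbb E\big[\theta^{-(\sigma\wedge S)}g(u_{\sigma\wedge S})\big]\ge c(\mu^m\rho)^p-C(\nu^m\rho)^p .$$

These constants do not depend on $m$. Since $\mu>\nu$, we can fix $m$ so that the right side is at least $\rho^p$. By (3),

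$$\rho^p\le C_1R^p\big(\mathbb P(\sigma\le S)+\theta^{-S}\big).$$

Choose $S=O(\log(2R/\rho))$ with $C_1R^p\theta^{-S}\le\rho^p/2$. Then $\mathbb P(\sigma\le S)\ge(\rho/R)^p/(2C_1)$.

One of the two runs therefore leaves $D_R$ within $S$ steps with at least half this probability. Each has the law of the original run conditioned on an initial sequence of batches whose probability is at least $n^{-b(m+1)}$. This proves the claim. □

We call the time interval in Proposition 6 the *window* of $t$. Since the bound is conditional on the past, the bounds on the failure probabilities of disjoint windows multiply.

### B.4 Proof of Theorem 1

Put $\bar\kappa=\min(\kappa,2)$ and apply Lemma 4(i) with $p=\bar\kappa-\varepsilon/2$. With zero radii, it gives statement 1. The first $\lceil\rho^{-\bar\kappa+\varepsilon}\rceil$ SAM steps contribute $O(\rho^{\varepsilon/2})$ to $\sum\rho_t^p$. The same lemma therefore gives both lower bounds on $J$.

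For the upper bound, use Proposition 6 with $p=\kappa+\varepsilon/2$ and a fixed $R$. Take the ball in the theorem small enough to lie in $D_R$. For small $\rho$, every SAM step satisfies the hypothesis on the radii. Among the first $\frac12\rho^{-\kappa-\varepsilon}$ SAM steps, at least $c\rho^{-\kappa-\varepsilon}/\log(1/\rho)$ have disjoint windows. The probability that all of them fail is at most

$$\exp\big(-c\rho^{-\varepsilon/2}/\log(1/\rho)\big)\longrightarrow0 .$$

Finally, suppose $x$ is connected and $\kappa+\varepsilon<2$. The first $\rho^{-\kappa-\varepsilon}$ SAM steps contribute $o(1)$ to $\sum\rho_t^2$. Apply Lemma 4(ii) with tolerance $\min(\varepsilon,r/2)$. With probability at least $1-\varepsilon$, an exit during these steps must be preceded by $L(w_t)\ge\delta$. □

## C The Selection Law

### C.1 Proof of Theorem 2(a)

Fix rationals $0<p<p'<\alpha$. Cover the minima with $\Lambda(p)>1$ by countably many of the balls in Proposition 6. A run converging to a minimum in such a ball eventually stays in the corresponding set $D_r$. It therefore suffices to show, for each ball and each large $t_0$, that

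$$\mathbb P(w_t\in D_r\text{ for all }t\ge t_0)=0.\tag{4}$$

Take $t_0$ large enough that $\rho_t\le r$ for $t\ge t_0$.

Call $t$ *dominant* if $\rho_t>0$ and $\rho_{t+s}\le\nu^s\rho_t$ for all $s\ge0$. Given any $t$ with $\rho_t>0$, let $t'\ge t$ maximize $\nu^{-t'}\rho_{t'}$. Then $t'$ is dominant and $\rho_t\le\nu^{-(t'-t)}\rho_{t'}$. Consequently,

$$\infty=\sum_t\rho_t^{p'}\le\frac1{1-\nu^{-p'}}\sum_{t\text{ dominant}}\rho_t^{p'} .$$

Let $I_j$ be the finite set of dominant times with $2^{-j-1}<\rho_t\le2^{-j}$. The divergence implies that $|I_j|\ge2^{jp'}/j^2$ for infinitely many $j$.

For large $j$, all times in $I_j$ exceed $t_0$, and their windows have length $O(j)$. We can select at least $c|I_j|/j$ of them with disjoint windows. Each has conditional escape probability at least $c2^{-jp}$. The probability in (4) is thus at most

$$\exp\big(-c\,2^{j(p'-p)}/j^3\big)$$

for infinitely many $j$, so it is zero. Every minimum with $\kappa<\alpha$ is covered by some choice of $p,p'$. □

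### C.2 Proof of Theorem 2(b)

If $\kappa(x)>2$, take $p=2$. Otherwise take $p\in(\alpha,\kappa(x))$. In both cases $p\le2$, $\Lambda_x(p)<1$ and $\sum\rho_t^p<\infty$. Apply Lemma 4(i) to a tail of the schedule. □

### C.3 Proof of Theorem 2(c)

*Upper bound.* Fix a rational $p>0$. At a nondegenerate minimum with $\Lambda(p)<1$, apply Lemmas 2 and 3 with $\theta\in(\Lambda(p),1)$. On a small ball, the function $h=-g\asymp\|y\|^p$ satisfies

$$\mathbb E[h(y_{t+1})\mid\mathcal F_t]\le\theta h(y_t)+C\rho_t^p$$

for large $t$. Countably many such balls cover these minima.

Fix one ball and a large $t_0$. Let $E_t$ be the event that the run stays in the ball during $[t_0,t]$. Iterating the drift gives $\mathbb E[h(y_t);E_t]\le Ct^{-p/\alpha}$.

If $\beta<1/\alpha-1/p$, Markov's inequality and Borel–Cantelli show that eventually $\|y_t\|\le t^{-\beta}$, almost surely on $\bigcap_tE_t$. Letting $p$ increase to the index of the limit gives the upper bound.

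*Lower bound.* Fix rationals $p>\alpha$ and $\beta\in(1/\alpha-1/p,\,1/\alpha)$. Fix one ball from a countable cover of $\{\Lambda(p)>1\}$, as in Section C.1. Apply Proposition 6 with $R=T^{-\beta}$.

For large $T$, the interval $[T,2T]$ contains at least $cT/\log T$ disjoint windows. Each succeeds with conditional probability at least $cT^{-p(1/\alpha-\beta)}$. Since $p(1/\alpha-\beta)<1$, the probability that all fail is summable over $T$.

Almost surely, a run that eventually stays in the ball therefore has $\max_{T\le t\le2T}L(w_t)\ge T^{-2\beta}$ for all large $T$. By part (a), its limit has $\kappa\ge\alpha$. Let $\beta$ decrease to $1/\alpha-1/p$, and then let $p$ decrease to $\kappa$. □

### C.4 Sharpness bounds

These calculations are standard (Wu et al., 2018; Wu & Su, 2023). We may assume $N\ne0$.

Jensen's inequality gives $\Lambda_x(1)\ge\|(I-\eta H)|_N\|$. So $\kappa\ge1$ implies $\eta\lambda_{\max}(H)\le2$.

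The operator $X\mapsto\mathbb E[A_BXA_B]$ on symmetric matrices over $N$ is self-adjoint for the trace inner product. Its spectral radius is at most $\Lambda_x(2)$. Its Rayleigh quotient at $vv^\top$ gives (2). If $\kappa\ge2$, its Rayleigh quotient at the identity gives

$$2\operatorname{tr}H\ge\eta\,\mathbb E\operatorname{tr}H_B^2\ge\frac\eta{bn}\sum_i\|a_i\|^4\ge\frac\eta b(\operatorname{tr}H)^2 .$$

Finally, repeating one sample shows that $\Lambda_x(p)\ge n^{-b}\big|1-\eta\|a_i\|^2\big|^p$ whenever $a_i\neq0$. So $\kappa=\infty$ implies $\eta\|a_i\|^2\le2$ for all $i$.

## D Global Selection

### D.1 Proof of Theorem 3 under (D)

Work on the event that the run stays in $K$. Summing the inequality in (D) gives $\sum\|w_{t+1}-w_t\|^2<\infty$. Since $\sum\rho_t^2<\infty$, it follows that $\sum\|\nabla L_{B_t}(w_t)\|^2<\infty$. Conditional Borel–Cantelli, applied to these terms multiplied by $1_{\{w_t\in K\}}$, gives

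$$\sum_t\mathbb E_B\|\nabla L_B(w_t)\|^2<\infty .$$

On $K$ we have $\mathbb E_B\|\nabla L_B\|^2\ge cL$. Near the minima this follows from nondegeneracy, and elsewhere from compactness. Hence $\sum L(w_t)<\infty$.

Let $x$ be a limit point, which is necessarily a minimum. Choose a time at which $w_t$ is very close to $x$ and the remaining sum of $L(w_s)+\rho_s^2$ is very small. By Lemma 3, the run stays near $x$ from then on, the increments of $\pi(w_t)$ are summable, and $y_t\to0$. So the run converges, and Theorem 2(a) applies. □

### D.2 Proof of Theorem 3 under (R)

Let $w\in K$ be a non-minimum. Some finite sequence of SGD steps takes $w$ into the interior of a neighborhood supplied by Theorem 2(b), with $\varepsilon=1/2$. SAM steps converge to SGD steps locally uniformly as the radius vanishes. So there is a ball around $w$ from which, at all large times, the run converges to a minimum with probability bounded below.

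By Lévy's zero–one law, almost every run that visits this ball infinitely often converges to a minimum. Countably many such balls cover the non-minima of $K$. Almost surely, therefore, no such point is a limit point, and $L(w_t)\to0$ on the event that the run stays in $K$.

Next let $x\in K$ be a minimum with $\Lambda_x(2)\ne1$. Take $\delta$ from Lemma 4 with $p=2$ and $\varepsilon=1/2$. For fixed $t_0$, let

$$F=\{L(w_t)<\delta\text{ for all }t\ge t_0,\ \text{and }w_t\text{ does not converge}\}.$$

At large times with $w_t\in\mathbb B(x,\delta)$, Lemma 4 gives $\mathbb P(F\mid\mathcal F_t)\le1/2$. By the zero–one law, almost every run in $F$ visits this ball only finitely often.

Take a countable cover and a union over $t_0$. Almost surely, a run that stays in $K$ and does not converge has $\Lambda(2)=1$ at every limit point. Such points have $\kappa\ge2\ge\alpha$. Convergent runs are covered by Theorem 2(a). □

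### D.3 Proof of Theorem 4

Let $U$ be the neighborhood in the statement, and put $T_0=\lceil\rho^{-\alpha}\rceil$.

*Step 1: visits to $K$ lead to visible loss.* For a minimum $x\in K$, choose $\kappa(x)<p<q<\alpha$. Take $D_r$ from Proposition 6. Choose $\varepsilon\le1/4$ with $\overline{\mathbb B}(x,\varepsilon)\subset D_r\cap U$, and take $\delta$ from Lemma 4(ii).

Start in $\mathbb B(x,\delta)$. Using disjoint windows, the run leaves $D_r$ within $\rho^{-q}$ steps with probability $1-o(1)$. Since $\rho^{2-q}\to0$, Lemma 4(ii) applies over this period. So with probability at least $1/2$, the run visits $\overline{\mathbb B}(x,\varepsilon)\cap\{L\ge\delta\}$ within $\rho^{-q}$ steps.

Cover the minima of $K$ by finitely many of the balls $\mathbb B(x,\delta)$. Let $K'$ be the union of the corresponding sets $\overline{\mathbb B}(x,\varepsilon)\cap\{L\ge\delta\}$ and the uncovered part of $K$. Then $K'\subset U$ is compact and contains no minimum.

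Let $q<\alpha$ be at least as large as all the exponents chosen, and put $T_1=\lceil\rho^{-q}\rceil$. From every point of $K$, the run visits $K'$ within $T_1$ steps with probability at least $1/2$.

*Step 2: there are few visits to $K'$.* Each point of $K'$ has access to a nondegenerate stable minimum with $\kappa>\alpha$. At that minimum, apply Lemma 4(i) with an exponent in $(\alpha,\min(\kappa,2))$. For small $\rho$, a run entering a fixed neighborhood of it avoids $K'$ for the next $3T_0$ steps with probability at least $1/2$.

By continuity and compactness, there is an $m$ such that, for small $\rho$, every point of $K'$ is taken into one of these neighborhoods by some sequence of at most $m$ batches. Thus each visit to $K'$ has conditional probability at least $\frac12n^{-bm}$ of being followed by at most $m$ further visits before time $3T_0$. The expected number of visits to $K'$ before time $3T_0$ is therefore bounded, uniformly in $\rho$ and $w_0$.

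*Step 3: counting.* Divide time into intervals of length $T_1$. If an interval contains a visit to $K$, then with conditional probability at least $1/2$ that interval or the next contains a visit to $K'$. By Step 2, the expected number of intervals that start before $T_0$ and contain a visit to $K$ is bounded. Hence

$$\sum_{t<T_0}\mathbb P(w_t\in K)\le CT_1\le C'\rho^{\alpha-q}T_0 .$$

This bound is uniform in $w_0$, so the Markov property extends it to every $T\ge T_0$. □

## E Details of the Example

With $z=s_Be^{\tilde u}$, one step is

$$u^+=u-z\ell(\tilde v),\qquad v^+=v-z\ell'(\tilde v).$$

**Boundedness.** The coordinate $u$ is nonincreasing, so $z$ is bounded by some $\bar z$. Since $v\tilde v\ge0$ and $|\ell'|\le1$, we have $|v^+|\le\max(|v|,\bar z)$. Thus $v$ is bounded.

Both $\ell(v)$ and $\ell'(v)^2$ are at most $v\ell'(v)$. When $z\le1/2$, this gives

$$(v^+)^2-v^2\le-2z\tilde v\ell'(\tilde v)+2z\rho|\ell'(\tilde v)|+z^2\ell'(\tilde v)^2\le u^+-u+\rho^2 .$$

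If $u_t\to-\infty$, then $z\le1/2$ eventually, and summing this inequality contradicts $\sum\rho_t^2<\infty$. So every run is bounded.

**Condition (D).** Take $\Phi=-u$. Its increment is $L_B(\tilde w)$, which is at least $c\|\nabla L_B(\tilde w)\|^2$ on bounded sets. Also, $\partial_uL_B>0$ whenever $v\ne0$.

**Condition (R).** Start SGD at a point with $v\ne0$. Use sample $n$ at every step, except when it would give $v^+=0$; in that case use sample $1$. Then $v_t$ never vanishes.

The run is bounded, so $u_t$ converges to some $u_\infty$ and $\sum\ell(v_t)<\infty$. In particular, $v_t\to0$. If $s_ne^{u_\infty}>2$, then sample $n$ is eventually always used and $|v_t|$ increases, a contradiction. Hence $s_ne^{u_\infty}\le2$, and the limit is stable with $\kappa=\infty$. □
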